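# Nonparametric Variable Selection and Classification without Sparsity: Thresholds for Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of predictors for a categorical response when the relevant predictors, as well as the irrelevant ones, may be very numerous. The $d$ predictors have an arbitrary unknown joint law on $[0,1]^d$, and $\log d$ is at most the sample size $n$. Each class probability is assumed to be a sum of at most $m$ functions of at most $q$ relevant predictors, with bounded total Hölder norm of order $\alpha$. The values of $q$, $\alpha$ and the number of classes are fixed, but $m$ is unrestricted. We construct importance scores that, with high probability, discard every irrelevant predictor and keep every predictor whose conditional mean square importance exceeds an explicit threshold. With no bound on $m$ and $d=\exp(n^b)$, $0<b<1$, the threshold has order $n^{-(1-b)/2}+n^{-2\alpha/q}$. For $q\ge2$, $d\ge n^2$ and every $m$, we show that the threshold is minimax for this guarantee, up to a constant if $\alpha>q/4$ and up to at most a logarithmic factor otherwise. The rule uses the parameters of the model and an exhaustive search.

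*Keywords:* Variable selection, Importance score, Dependent predictors, Minimax threshold

## 1. Introduction

We consider a classification problem with many dependent predictors, and ask which of them carry information about the class once all the others are known. Nonparametric answers usually assume that very few predictors do. That assumption fails for a heterogeneous population in which each subgroup responds to its own few predictors. The order of interaction is then small, while the number of relevant predictors can be as large as the dimension.

Tang et al. [18] proposed the CATCH algorithm, which scores a predictor by chi-square statistics computed in tubes that restrict the other predictors. Their main result, Theorem 7.1, asserts consistency with $\exp(n^b)$ irrelevant predictors and as many relevant ones, for $b<1/3$. Its hypotheses are placed on the scores themselves. The limiting score of an irrelevant predictor is taken to be zero, and certain tail comparisons and large deviation approximations are taken to hold uniformly. The first hypothesis is restrictive under dependence, because a tube of fixed width does not hold the other predictors constant.

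Other results give up either dependence or the large number of relevant predictors, or they answer a different question. Chi-square screening (Huang et al. [8]) measures marginal association. Comminges and Dalalyan [5] found tight conditions and separation rates in white noise, with extensions to a known design; in their model only $O(\log n)$ predictors can be relevant. Butucea and Stepanova [3] and Stepanova and Turcicova [16] select the components of a sum of low-dimensional functions. Gayraud and Ingster [7] and Kotekal and Gao [11] study the detection of additive signals. These four papers work in white noise, where the components are orthogonal.

The nearest neighbor rules of Azadkia and Chatterjee [2] and Chatterjee et al. [4] allow an unknown design. They need a gain from some single predictor at every step, and they guarantee a sufficient set, which may contain irrelevant predictors. Minimax conditional tests (Neykov et al. [13], Lundborg et al. [12]) concern fixed dimension and restrict the design. Estimation of sums of smooth functions is well developed (Koltchinskii and Yuan [10], Yuan and Zhou [21]), but even a single $q$-variate component has squared estimation error of order $n^{-2\alpha/(2\alpha+q)}$.

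We allow arbitrary dependence and any number of relevant predictors together. Suppose each class probability is a sum of at most $m$ functions of at most $q$ relevant predictors, with bounded total $\alpha$-Hölder norm. Put $k=\min\{m,\lceil(n/\log d)^{1/2}\rceil\}$. For $\alpha\ne q/4$ and $\log d\le n$, our rule with high probability selects no irrelevant predictor, and selects every predictor whose importance exceeds a constant times

$$
\frac{k\log d}{n}+k^{(4\alpha-q)_+/(4\alpha+q)}\left(\frac{\sqrt{\log d}}{n}\right)^{4\alpha/(4\alpha+q)}+n^{-2\alpha/q}. \tag{1.1}
$$

At $\alpha=q/4$ our bound has a further factor $\log(ek)$ in the middle term. For $q\ge2$ and $d\ge k^3$ we prove that the first two terms are necessary, and that the third is necessary up to the factor $(\log n)^{2\alpha/q}$. When $m=1$ and $\alpha=1$, the first two terms have the form found in [5]. The main contribution is the dependence on $m$, over its whole range and for every design.

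In comparison with Theorem 7.1 of [18], the range $b<1/3$ becomes $b<1$, the absence of false selections is proved from a model for the class probabilities, and there is a lower bound. We use a different score from CATCH, and neither set of hypotheses contains the other.

The score is built from averages of tube kernels, as in multiple kernel learning [10]. Each average is turned into a positive definite quadratic form with unit diagonal. The unknown conditional variances then contribute equally to all the forms, in the spirit of leave-out estimation (Kline et al. [9]). The key step is that this normalization is Lipschitz. As a result, the fine-scale part of a search over all averages costs little more than a search over single kernels.

Section 2 defines the importance of a predictor and the model. Section 3 gives the algorithm, and section 4 establishes the properties of the scores. Section 5 proves consistency and states the lower bound, which is proved in the appendix.

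## 2. Importance of a Predictor and the Model

Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be i.i.d. as $(X,Y)\sim P$, with $X\in[0,1]^d$ and $Y\in\{1,\dots,C\}$, $C\ge2$. Discrete and categorical predictors are coded as points of $[0,1]$. Write $p_c(x)=P(Y=c\mid X=x)$. We assume $3\le d\le e^n$ and put $L=\log d$.

### 2.1. Conditional Efficacy

**Definition 1.** The *conditional efficacy* of $X_j$ is

$$
\lambda_j=\sum_{c=1}^C E\big[p_c(X)-E\{p_c(X)\mid X_{-j}\}\big]^2. \tag{2.1}
$$

The set of *relevant* predictors is $S=\{j:\lambda_j>0\}$.

Thus $X_j$ is irrelevant exactly when it is independent of $Y$ given $X_{-j}$, as in [18]. Measures of this kind were studied by Doksum and Samarov [6]. Dividing the $c$th term by $P(Y=c)$ gives a conditional version of the squared contingency efficacy of [18]. The two versions agree up to constants when no class is rare.

### 2.2. Class Probabilities with Many Relevant Predictors

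Fix $\alpha>0$, an integer $q\ge1$ and $H\ge1$, and let $r=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the least common bound on the partial derivatives of $f$ of orders $0,\dots,r$ and on the $(\alpha-r)$-Hölder constants of those of order $r$. Distances in a cube are in the supremum norm. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $(\alpha,q,H,C)$.

**Definition 2.** For $m\in\{1,2,\dots,\infty\}$, the class $\mathcal P_m$ consists of the laws $P$ for which each $p_c$ can be written as a finite sum of at most $m$ terms,

$$
p_c(X)=\sum_l f_l(X_{T_l})\ \text{ a.s.},\qquad T_l\subset S,\quad |T_l|\le q,\quad \sum_l\|f_l\|_\alpha\le H. \tag{2.2}
$$

The sets and functions may depend on $c$. An empty set corresponds to a constant.

A mixture of any number of $q$-variate classifiers with Hölder norm at most $H$ has an expansion of this size. No incoherence or density condition is imposed on $X$.

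**Remark 2.1.** The requirement $T_l\subset S$ can always be arranged if the law of $X$ is equivalent to a product measure, or is bounded below by a positive multiple of Lebesgue measure. Indeed, if $\lambda_j=0$, the sum in (2.2) agrees a.s. with a function of $x_{-j}$. By Fubini's theorem in the first case and continuity in the second, $x_j$ can be frozen at a suitable value. Freezing does not increase the norms.

Set

$$
k=\min\{m,\lceil\sqrt{n/L}\,\rceil\},\qquad \kappa=\frac{4\alpha-q}{4\alpha+q},\qquad \varepsilon=\Big(\frac{\sqrt L}{n}\Big)^{4\alpha/(4\alpha+q)}.
$$

Let $W$ equal $k^\kappa$, $\log(ek)$ or $1$ according as $\kappa>0$, $\kappa=0$ or $\kappa<0$. Our threshold will be a multiple of

$$
\rho=\frac{kL}{n}+W\varepsilon+n^{-2\alpha/q}. \tag{2.3}
$$

## 3. Variable Selection for Classification Problems: The Algorithm

We write $|v|$ for the Euclidean norm of a vector. For a matrix $B$, the symbols $B'$, $B^+$, $\|B\|$ and $\|B\|_F$ denote the transpose, pseudoinverse, operator norm and Frobenius norm.

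### 3.1. Tube Kernels

Let $|T|\le q$ and let $\nu\ge0$ be an integer. Partition $[0,1]^T$ into dyadic cubes $I$ of side $2^{-\nu}$, with lowest corners $z_I$. Each set $\{x:x_T\in I\}$ is a tube, which restricts the predictors in $T$ and leaves the rest free. With $R=\binom{q+r}{r}$, consider the functions

$$
R^{-1/2}\,1(x_T\in I)\,\{2^\nu(x_T-z_I)\}^\beta,
$$

where $\beta$ is a multi-index of order at most $r$. Let $\Phi_{T\nu}$ be the matrix of their values at the observations. It has $n$ rows, each of norm at most one, and at most $R2^{\nu q}$ columns.

Put $\mu_\nu=n^{1/2}L^{-1/4}2^{-\nu(\alpha+q/4)}$. Let $J\ge0$ be the largest $\nu$ with $\mu_\nu\ge1$ and $2^{\nu q}\le n$. Choose weights $a_\nu$ proportional to $2^{\nu(q/2-\alpha)}$, $0\le\nu\le J$, with sum $1/4$.

A level $\nu\le J$ is *coarse* if $\mu_\nu>k$ and *fine* otherwise. At a coarse level let $\Sigma_{T\nu}=a_\nu\Phi_{T\nu}\Phi_{T\nu}'$. At a fine level, obtain $\Sigma_{T\nu}$ from the same matrix by replacing each eigenvalue $x$ with $\min(x,\mu_\nu)$. Let $\Sigma_T^0$ and $\Sigma_T^1$ be the sums over the coarse and fine levels, and let $\Sigma_T=\Sigma_T^0+\Sigma_T^1$.

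For a set $A$ of predictors, let $\mathcal L_A$ be the collection of lists $\mathbf T=(T_1,\dots,T_{2k})$ with $T_l\subset A$ and $|T_l|\le q$. Repetitions are allowed. Put

$$
\Sigma_{\mathbf T}=\frac1{2k}\sum_{l=1}^{2k}\Sigma_{T_l},
$$

and define $\Sigma^0_{\mathbf T}$ and $\Sigma^1_{\mathbf T}$ in the same way.

### 3.2. The Empirical Importance Scores

Call an $n\times n$ matrix *admissible* if it is positive semidefinite with diagonal entries at most $1/4$. All the matrices $\Sigma$ above are admissible. For admissible $\Sigma$, let $\Lambda$ minimize the strictly convex function

$$
\operatorname{tr}\Lambda-\log\det(\Lambda+\Sigma) \tag{3.1}
$$

over diagonal matrices with entries in $[3/4,1]$. Put $M(\Sigma)=(\Lambda+\Sigma)^{-1}$ and $M_{\mathbf T}=M(\Sigma_{\mathbf T})$.

**Definition 3.** Let $Z_c$ be the vector with entries $1(Y^{(i)}=c)$, and let

$$
Q_c(A)=\min_{\mathbf T\in\mathcal L_A}Z_c'M_{\mathbf T}Z_c .
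$$

With $[d]=\{1,\dots,d\}$, the *empirical importance score* of $X_j$ is

$$
s_j=\frac1n\sum_{c=1}^C\big\{Q_c([d]\setminus\{j\})-Q_c([d])\big\}. \tag{3.2}
$$

### 3.3. The Algorithm

(1) **Constructing kernels:** Compute $\Sigma_T$ for every $T$ with $|T|\le q$.

(2) **Normalizing:** Compute $M_{\mathbf T}$ for every list $\mathbf T\in\mathcal L_{[d]}$.

(3) **Scoring:** Compute $s_1,\dots,s_d$ from (3.2).

(4) **Deletion step:** Return $\hat S=\{j:s_j\ge2K\rho\}$, where $K=K(\alpha,q,H,C)$ is the constant of section 5.

**Remark 3.1.** The algorithm uses $\alpha$, $q$, $H$ and $m$, but no knowledge of the law of $X$. If no bound on the number of components is available, one takes $m=\infty$. Step (2) is an exhaustive search, and we make no claim of computational efficiency.

## 4. Properties of the Importance Scores

**Lemma 4.1.** *For admissible $\Sigma$, the matrix $M(\Sigma)$ has unit diagonal, and*

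$$
0\prec M(\Sigma)\preceq\tfrac43(I+\Sigma)^{-1}\preceq\tfrac43I. \tag{4.1}
$$

*If $\tilde\Sigma$ is also admissible, then*

$$
\|M(\Sigma)-M(\tilde\Sigma)\|_F\le11\min\big\{\|\Sigma-\tilde\Sigma\|_F,\ \operatorname{rank}(\Sigma-\tilde\Sigma)^{1/2}\big\}. \tag{4.2}
$$

*Proof.* For any diagonal $\Lambda$ with entries in $[3/4,1]$ and any admissible $\Sigma$,

$$
(\Lambda_{ii}+1/4)^{-1}\le\{(\Lambda+\Sigma)^{-1}\}_{ii}\le\Lambda_{ii}^{-1}. \tag{4.3}
$$

The left inequality uses $(B^{-1})_{ii}\ge1/B_{ii}$, and the right one uses $\Lambda+\Sigma\succeq\Lambda$. The $i$th partial derivative of (3.1) is $1-\{(\Lambda+\Sigma)^{-1}\}_{ii}$. By (4.3) it is nonpositive at $\Lambda_{ii}=3/4$ and nonnegative at $\Lambda_{ii}=1$. It therefore vanishes at the minimizer, even on the boundary. This gives the unit diagonal, and (4.1) follows from $\Lambda+\Sigma\succeq\frac34(I+\Sigma)$.

Write $M=M(\Sigma)=(\Lambda+\Sigma)^{-1}$ and $\tilde M=M(\tilde\Sigma)=(\tilde\Lambda+\tilde\Sigma)^{-1}$. Let $N=(\Lambda+\tilde\Sigma)^{-1}$, and let $\delta$ be the diagonal of $\tilde\Lambda-\Lambda$. Then $N-\tilde M=N(\tilde\Lambda-\Lambda)\tilde M$. Since $M$ and $\tilde M$ have the same diagonal,

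$$
(N\circ\tilde M)\delta=\operatorname{diag}(N-M),
$$

where $\circ$ is the entrywise product.

The diagonal entries of $N\circ\tilde M$ are at least $4/5$ by (4.3). If $0\preceq B\preceq\frac43I$, then $\sum_{l\ne i}B_{il}^2\le B_{ii}(\frac43-B_{ii})$. This bound is at most $4/9$ for $N$ and equals $1/3$ for $\tilde M$. By Cauchy–Schwarz, the off-diagonal absolute row sums of $N\circ\tilde M$ are at most $(4/27)^{1/2}<2/5$. Gershgorin's theorem gives $N\circ\tilde M\succeq\frac25I$, so $|\delta|\le\frac52\|N-M\|_F$. Hence

$$
\|M-\tilde M\|_F\le\|N-M\|_F+\tfrac{16}9|\delta|\le6\|N-M\|_F .
$$

Finally, $N-M=N(\Sigma-\tilde\Sigma)M$ has Frobenius norm at most $\frac{16}9\|\Sigma-\tilde\Sigma\|_F$. It also has the same rank as $\Sigma-\tilde\Sigma$ and operator norm at most $4/3$. This proves (4.2). □

We shall use the following inequality twice. If the $B_l$ are positive semidefinite and $v_l$ lies in the range of $B_l$, then

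$$
\Big(\sum v_l\Big)'\Big(\sum B_l\Big)^+\Big(\sum v_l\Big)\le\sum v_l'B_l^+v_l . \tag{4.4}
$$

It follows from $v'B^+v=\sup_x(2v'x-x'Bx)$, valid for $v$ in the range of $B$.

**Lemma 4.2.** *For all values of the observed predictors and all $|T|\le q$,*

$$
k\{L\operatorname{rank}\Sigma_T^0\}^{1/2}\lesssim n\rho,\qquad \sqrt L\,\|\Sigma_T^1\|_F\lesssim n\rho. \tag{4.5}
$$

*If $v_i=f(X_T^{(i)})$, then $v'(I+\Sigma_T)^{-1}v\lesssim\|f\|_\alpha^2\,n\rho$.*

*Proof.* The definition of $\mu_\nu$ gives

$$
n2^{-2\nu\alpha}/\mu_\nu=\sqrt L\,\mu_\nu2^{\nu q/2}=n\varepsilon\mu_\nu^\kappa. \tag{4.6}
$$

The $\mu_\nu$ at the fine levels form a geometric sequence in $[1,k]$, so $\sum_{\rm fine}\mu_\nu^\kappa\lesssim W$. At such a level $\|\Sigma_{T\nu}\|_F\lesssim\mu_\nu2^{\nu q/2}$. Summing proves the second bound in (4.5).

If there is no coarse level, the first bound is trivial. Otherwise let $\nu$ be the last coarse level. Then $\operatorname{rank}\Sigma^0_T\lesssim2^{\nu q}$, and since $\kappa<1$,

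$$
k\sqrt L\,2^{\nu q/2}=kn\varepsilon\mu_\nu^{\kappa-1}\le n\varepsilon k^\kappa\le n\varepsilon W .
$$

For the last assertion take $\|f\|_\alpha=1$. On each cube $I$ of level $\nu$, let $P_\nu f$ be the Taylor polynomial of degree $r$ at $z_I$. Put $P_{-1}f=0$. Taylor's theorem gives $\|f-P_\nu f\|_\infty\lesssim2^{-\nu\alpha}$. Applied to the derivatives of $f$, it also shows that the coefficients of $P_\nu f-P_{\nu-1}f$ in the level-$\nu$ functions of section 3.1 are $\lesssim2^{-\nu\alpha}$ in absolute value. The vector $g_\nu$ of sample values of this difference therefore satisfies

$$
g_\nu=\Phi_{T\nu}b_\nu,\qquad |b_\nu|^2\lesssim2^{\nu(q-2\alpha)},\qquad |g_\nu|^2\lesssim n2^{-2\nu\alpha}.
$$

At a coarse level, $g_\nu'\Sigma_{T\nu}^+g_\nu\le|b_\nu|^2/a_\nu$. At a fine level the same bound holds with $|g_\nu|^2/\mu_\nu$ added, because $1/\min(x,\mu)\le1/x+1/\mu$. Apply (4.4), pairing the remainder $f-P_Jf$ with the identity matrix. Together with (4.6), this yields

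$$
v'(I+\Sigma_T)^{-1}v\lesssim n2^{-2J\alpha}+\Big(\sum_{\nu\le J}2^{\nu(q/2-\alpha)}\Big)^2+n\varepsilon W .
$$

Either $\mu_{J+1}<1$ or $2^{(J+1)q}>n$, so $2^{-2J\alpha}\lesssim\varepsilon+n^{-2\alpha/q}$. If $2\alpha<q$, the middle term is $\lesssim n^{1-2\alpha/q}$. Otherwise it is at most $(J+1)^2\lesssim n^{q/(4\alpha+q)}\le n\varepsilon$. □

**Lemma 4.3.** *Let $P\in\mathcal P_m$, $A\supset S$ and $v_i=p_c(X^{(i)})$. Almost surely, some $\mathbf T\in\mathcal L_A$ satisfies $v'M_{\mathbf T}v\lesssim n\rho$.*

*Proof.* Rewrite (2.2) as $p_c=\sum_lw_lF_l$, where $w_l>0$, $\sum w_l=1$ and $\|F_l\|_\alpha\le H$. We first find a list $\mathbf T\in\mathcal L_A$, and functions of norm at most $2H$ on its sets, whose vectors of sample values $v^{(1)},\dots,v^{(2k)}$ have an average $\bar v$ with

$$
|v-\bar v|^2\le H^2kL. \tag{4.7}
$$

If there are at most $k$ terms, take $\lceil kw_l\rceil$ copies of $2kw_lF_l/\lceil kw_l\rceil$. This uses at most $2k$ places. Fill the remaining places with the zero function. Then $\bar v=v$.

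If there are more than $k$ terms, then $k\ge\sqrt{n/L}$, and we use Maurey's sampling argument (Pisier [14]). Draw $2k$ of the $F_l$ independently with probabilities $w_l$. The mean of $|v-\bar v|^2$ is at most $nH^2/(2k)\le H^2kL$, so some draw satisfies (4.7).

By (4.4) and Lemma 4.2,

$$
\bar v'(I+\Sigma_{\mathbf T})^{-1}\bar v\le\frac1{2k}\sum_{l=1}^{2k}v^{(l)\prime}(I+\Sigma_{T_l})^{-1}v^{(l)}\lesssim n\rho .
$$

The result follows from (4.1), (4.7) and $v'M_{\mathbf T}v\le2\bar v'M_{\mathbf T}\bar v+\frac83|v-\bar v|^2$. □

The next lemma uses two published results. The implied constants in both are universal.

*Hanson–Wright inequality* (Rudelson and Vershynin [15]). Let $\eta$ have independent centered entries bounded by one, and let $B$ have zero diagonal. For $u>0$, with probability at least $1-2e^{-u}$,

$$
|\eta'B\eta|\lesssim\sqrt u\,\|B\|_F+u\|B\|. \tag{4.8}
$$

*Majorizing measure theorem* (Talagrand [17]). Let $\mathcal S$ be a finite subset of a Euclidean space, and let $G$ be a standard Gaussian vector in that space. There are nonempty subsets $\mathcal S_h\subset\mathcal S$, $h\ge0$, with $|\mathcal S_h|\le2^{2^h}$ and

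$$
\max_{x\in\mathcal S}\sum_{h\ge0}2^{h/2}\operatorname{dist}(x,\mathcal S_h)\lesssim E\max_{x\in\mathcal S}\langle G,x\rangle. \tag{4.9}
$$

**Lemma 4.4.** *Let $P$ be any law, and fix $A$ and $c$. Put $v_i=P(Y^{(i)}=c\mid X_A^{(i)})$ and $\eta=Z_c-v$. There is $K_0=K_0(\alpha,q)$ such that, with probability at least $1-8d^{-3}$, all $\mathbf T\in\mathcal L_A$ satisfy*

$$
-K_0n\rho\le Z_c'M_{\mathbf T}Z_c-|\eta|^2\le2v'M_{\mathbf T}v+K_0n\rho. \tag{4.10}
$$

*Proof.* Condition on $X_A^{(1)},\dots,X_A^{(n)}$. Then $v$ and all the matrices are fixed, and $\eta$ has independent centered entries bounded by one. There are at most $d^{2q}$ sets $T$ and at most $d^{4qk}$ lists. Put $u_0=(4qk+3)L$. We bound the last two terms in

$$
Z_c'M_{\mathbf T}Z_c-|\eta|^2=v'M_{\mathbf T}v+2v'M_{\mathbf T}\eta+\eta'(M_{\mathbf T}-I)\eta .
$$

By Lemma 4.1, any difference of two matrices $M(\cdot)$ has zero diagonal and operator norm at most $4/3$. Also $M(0)=I$.

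(a) *The linear term.* We have $|M_{\mathbf T}v|^2\le\frac43v'M_{\mathbf T}v$. Hoeffding's inequality and a union bound show that, outside an event of probability $2d^{-3}$, every list satisfies

$$
2|v'M_{\mathbf T}\eta|\le2\sqrt{2u_0}\,|M_{\mathbf T}v|\le v'M_{\mathbf T}v+\tfrac83u_0 .
$$

(b) *The coarse levels.* Let $D$ be the largest rank of $\Sigma^0_T$ over $T\subset A$ with $|T|\le q$. By the rank bound in (4.2), $\|M_{\mathbf T}-M(\Sigma^1_{\mathbf T})\|_F\le11\sqrt{2kD}$. Use (4.8) with $u=u_0$, and then (4.5). Outside an event of probability $2d^{-3}$, every list satisfies

$$
|\eta'\{M_{\mathbf T}-M(\Sigma^1_{\mathbf T})\}\eta|\lesssim k\sqrt{DL}+kL\lesssim n\rho .
$$

(c) *The fine levels.* Give $\mathcal S=\{\Sigma^1_{\mathbf T}:\mathbf T\in\mathcal L_A\}$ the Frobenius metric, and let $\Delta$ be the largest value of $\|\Sigma^1_T\|_F$ over the same sets $T$. A linear functional of an average is at most its largest value on the terms. Hence

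$$
E\max_{\Sigma\in\mathcal S}\langle G,\Sigma\rangle=E\max_{T}\langle G,\Sigma_T^1\rangle\le2\Delta\sqrt{qL}.
$$

Take the sets $\mathcal S_h$ of (4.9). Let $h_0$ and $h_1$ be the least integers with $2^{h_0}\ge L$ and $2^{h_1}\ge6qkL$. Since $|\mathcal S|\le2^{2^{h_1}}$, we may take $\mathcal S_{h_1}=\mathcal S$. For $h_0\le h\le h_1$, let $\pi_h\Sigma$ be a point of $\mathcal S_h$ nearest to $\Sigma$, and put $\pi_{h_0-1}\Sigma=0$. Then

$$
M(\Sigma)-I=\sum_{h=h_0}^{h_1}\{M(\pi_h\Sigma)-M(\pi_{h-1}\Sigma)\}.
$$

As $\Sigma$ varies, the $h$th term takes at most $\exp(2\cdot2^h)$ values. Apply (4.8) to each with $u=5\cdot2^h$. The total failure probability is at most $\sum_{h\ge h_0}2\exp(-3\cdot2^h)\le4d^{-3}$. On the complementary event, the Lipschitz bound in (4.2) gives, for every $\Sigma\in\mathcal S$,

$$
|\eta'\{M(\Sigma)-I\}\eta|\lesssim\sum_{h=h_0}^{h_1}\big\{2^{h/2}\|\pi_h\Sigma-\pi_{h-1}\Sigma\|_F+2^h\big\}\lesssim\Delta\sqrt L+kL\lesssim n\rho .
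$$

In the middle step, the first increment has norm at most $\Delta$, and the others are bounded by the triangle inequality and (4.9). The last step is (4.5). Combining (a), (b) and (c) proves (4.10). □

The lower bound in (4.10) requires nothing of $v$. This matters because the class probabilities given $X_{-j}$ need not be smooth, or of bounded interaction order, when $X_j$ is relevant.

## 5. Consistency

For a selection rule $\tilde S$ and a level $\lambda>0$, define

$$
\mathrm{Err}_{\rm I}=\sup_{P\in\mathcal P_m}P(\tilde S\not\subset S),\qquad 
\mathrm{Err}_{\rm II}(\lambda)=\sup_{P\in\mathcal P_m}P\big(\{j:\lambda_j\ge\lambda\}\not\subset\tilde S\big).
$$

Following [18], we speak of *type I* and *type II consistency* when these tend to zero. A level is needed in the second definition. Indeed, (2.2) implies $\sum_j\lambda_j^{1/2}\le CqH$, so when very many predictors are relevant most of them are very weak.

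Let $P\in\mathcal P_m$. Write $\eta_c$ and $\eta_{cj}$ for the vector $\eta$ of Lemma 4.4 with $A=[d]$ and $A=[d]\setminus\{j\}$, respectively. Apply that lemma to these $d+1$ sets and to every class, and use Lemma 4.3. There is a constant $K_1$ such that, outside an event of probability $8C(d+1)d^{-3}$,

$$
\big|Q_c([d])-|\eta_c|^2\big|\le K_1n\rho, \tag{5.1}
$$

$$
Q_c([d]\setminus\{j\})\ge|\eta_{cj}|^2-K_1n\rho\quad\text{for all }j, \tag{5.2}
$$

$$
Q_c([d]\setminus\{j\})\le|\eta_{cj}|^2+K_1n\rho\quad\text{for }j\notin S. \tag{5.3}
$$

Put $K=C(2K_1+18)$.

### 5.1. Type I consistency

If $j\notin S$, then $\eta_{cj}=\eta_c$ almost surely. By (5.1) and (5.3),

$$
s_j\le K\rho\quad\text{for all }j\notin S. \tag{5.4}
$$

### 5.2. Type II consistency

Let $\lambda_{jc}$ be the $c$th term of (2.1). The difference $|\eta_{cj}|^2-|\eta_c|^2$ is a sum of $n$ independent copies of

$$
V=\big[1(Y=c)-E\{p_c(X)\mid X_{-j}\}\big]^2-\big[1(Y=c)-p_c(X)\big]^2 .
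$$

Here $EV=\lambda_{jc}$ and $|V|\le1$. Factoring the difference of squares gives $EV^2\le4\lambda_{jc}$. By Bernstein's inequality, with probability at least $1-e^{-u}$ the sum is at least

$$
n\lambda_{jc}-\sqrt{8n\lambda_{jc}u}-2u\ge n\lambda_{jc}/2-6u .
$$

Take $u=3L$ and recall that $L\le n\rho$. By (5.1) and (5.2), outside a further event of probability $Cd^{-2}$,

$$
s_j\ge\lambda_j/2-K\rho\quad\text{for all }j. \tag{5.5}
$$

### 5.3. Type I and II consistency

The exceptional events have total probability at most $12Cd^{-2}$. Thus (5.4) and (5.5) prove the main result.

**Theorem 5.1.** *Let $3\le d\le e^n$ and $1\le m\le\infty$, and let $\rho$ be given by (2.3). There is a constant $K=K(\alpha,q,H,C)$ such that the algorithm of section 3.3 satisfies, for every $P\in\mathcal P_m$,*

$$
P\big(\{j:\lambda_j\ge6K\rho\}\subset\hat S\subset S\big)\ge1-12Cd^{-2}.
$$

*In particular, if every relevant predictor has $\lambda_j\ge6K\rho$, then $\hat S=S$ with at least this probability.*

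The following converse applies to all rules.

**Theorem 5.2.** *Let $q\ge2$. Let $n\to\infty$ and $d\to\infty$ with $k^3\le d\le e^n$, where $m$ may depend on $n$. Put*

$$
\underline\rho=\frac{kL}n+k^{\max(\kappa,0)}\varepsilon+(n\log n)^{-2\alpha/q}.
$$

*There is $K'=K'(\alpha,q,C)>0$ such that every sequence of selection rules has*

$$
\liminf\big\{\mathrm{Err}_{\rm I}+\mathrm{Err}_{\rm II}(K'\underline\rho)\big\}\ge1 .
$$

We have $n^{-2\alpha/q}\le\varepsilon$ exactly when $L\ge n^{1-4\alpha/q}$. Under the conditions of Theorem 5.2, the two bounds therefore compare as follows.

| Case | $\rho/\underline\rho$ is at most a constant times |
|---|---|
| $\alpha>q/4$ | $1$ |
| $\alpha=q/4$ | $\log(ek)$ |
| $\alpha<q/4$ and $\log d\ge n^{1-4\alpha/q}$ | $1$ |
| $\alpha<q/4$ and $\log d<n^{1-4\alpha/q}$ | $(\log n)^{2\alpha/q}$ |

In the parametrization of [18], the result takes this form.

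**Corollary 5.1.** *Let $m=\infty$, $d=\lceil\exp(n^b)\rceil$ with $0<b<1$, and $\gamma=\min\{(1-b)/2,\,2\alpha/q\}$. Whatever the numbers of relevant and irrelevant predictors, the algorithm is type I consistent over $\mathcal P_\infty$, and type II consistent at a level of order $n^{-\gamma}$.*

*If $q\ge2$, no rule has both properties at a sufficiently small multiple of $n^{-\gamma}$ when $(1-b)/2\le2\alpha/q$. When $(1-b)/2>2\alpha/q$, the same holds with $(n\log n)^{-\gamma}$ in place of $n^{-\gamma}$.*

*Proof.* Here $kL/n\asymp\sqrt{L/n}$, so it suffices to show $W\varepsilon=O(\sqrt{L/n}+n^{-2\alpha/q})$. Note that $\varepsilon=\mu_0^{-1-\kappa}$ and $k\le2\mu_0$. For $\kappa\ge0$ this gives $W\varepsilon\lesssim L^{1/4}n^{-1/2}\log(ek)=O(\sqrt{L/n})$. For $\kappa<0$ we have $W=1$, and $\varepsilon$ is a weighted geometric mean of $\sqrt{L/n}$ and $n^{-2\alpha/q}$. □

**Remark 5.1.** The first two terms of $\underline\rho$ are obtained under the uniform design. Hence, in the first and third cases of the table, arbitrary unknown dependence costs only a constant factor. When $\alpha<q/4$, the number of components enters only through the term $kL/n$.

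**Remark 5.2.** Theorem 5.1 gives exact recovery with polynomially many relevant predictors. For example, $m$ independent components of size $1/m$ can have $\lambda_j\asymp m^{-2}$. When $d=\exp(n^b)$, this exceeds $6K\rho$ for $m$ up to a positive power of $n$. For exact recovery we claim only sufficiency, since the laws used in Theorem 5.2 may have relevant predictors below the stated level. We also do not claim optimality for $q=1$.

## Appendix

**Proof of Theorem 5.2**

Let $y(1)=1$, $y(2)=-1$ and $y(c)=0$ for $c>2$. All the laws below have

$$
p_c(x)=\{1+y(c)F(x)\}/C, \tag{A.1}
$$

where $F$ is a sum of at most $m$ functions of $q$ variables whose Hölder norms add up to at most one. Their designs are bounded below by a multiple of Lebesgue measure. Absorbing the constant into one term and using Remark 2.1, we see that they lie in $\mathcal P_m$. Moreover,

$$
\lambda_j=2C^{-2}E\operatorname{Var}\{F(X)\mid X_{-j}\}.
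$$

For each term of $\underline\rho$ we give two priors whose laws for the sample differ by $o(1)$ in total variation. Under the first, a specified predictor is irrelevant. Under the second, its efficacy is at least a constant times that term, with probability tending to one. Using the largest term for each $n$ then proves the theorem.

We repeatedly use the fact that a sum of smooth functions on $\mathbb R^q$ with disjoint supports has Hölder norm at most twice the largest of their norms.

**(1) The terms $kL/n$ and $k^{\max(\kappa,0)}\varepsilon$.** We adapt the sparse mixture argument of [7, 11] by placing one predictor in every component. Let $X$ be uniform. Under the first prior, $F=0$.

Choose a smooth $\psi_0$ compactly supported in $(0,1)$, with $\int\psi_0=0$ and $\int\psi_0^2=1$. Let $\psi$ be its $q$-fold tensor product. Fix $k'\in\{1,k\}$ and an integer $N\ge1$. For $1\le l\le d-q+1$, put $T_l=\{1,\dots,q-1,q-1+l\}$. For a vector $\omega$ of $N^q$ signs, put

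$$
F_{l,\omega}(x)=\theta\sum_{a\in\{0,\dots,N-1\}^q}\omega_a\psi(Nx_{T_l}-a),\qquad
\theta^2=c_0\min\Big\{\frac{N^{-2\alpha}}{k'^2},\ \frac{\max(L,\sqrt{N^qL})}{n}\Big\}.
$$

Take $c_0\le1/6$ small enough that $\|F_{l,\omega}\|_\alpha\le1/k'$. In $L_2([0,1]^d)$,

$$
\langle F_{l,\omega},F_{\tilde l,\tilde\omega}\rangle=\theta^2N^{-q}\,\omega'\tilde\omega\;1(l=\tilde l).
$$

Form $k'$ disjoint groups of $D=\lfloor(d-q+1)/k'\rfloor$ indices $l$. Under the second prior, choose independently one uniform index from each group and a uniform sign vector for it. Let $F$ be the sum of the $k'$ resulting functions. As $q\ge2$, each of them contains $x_1$ and integrates to zero in it. Therefore $\lambda_1=2C^{-2}k'\theta^2$.

Let $\tilde F$ be an independent copy of $F$. The chi-square divergence between the laws of the sample satisfies

$$
1+\chi^2=E\Big(1+\frac2C\langle F,\tilde F\rangle\Big)^n\le\Big[1+\frac1D\{\cosh(n\theta^2N^{-q})\}^{N^q}\Big]^{k'} .
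$$

The power of the hyperbolic cosine is at most $\exp\min(n\theta^2,n^2\theta^4N^{-q})\le d^{1/6}$. Since $k^3\le d$, we have $k'd^{1/6}/D\to0$. Hence $\chi^2\to0$.

With $k'=k$ and $N=1$, the bound $k\le2\sqrt{n/L}$ gives $\lambda_1\gtrsim kL/n$.

Next take $N=\lceil(\mu_0/k')^{1/(\alpha+q/4)}\rceil$. As $\mu_0/k'\ge1/2$, rounding changes $N$ by a bounded factor. Thus

$$
N^{-2\alpha}/k'^2\asymp\sqrt{N^qL}/n\asymp (k')^{\kappa-1}\varepsilon ,
$$

and $\lambda_1\gtrsim (k')^{\kappa}\varepsilon$. Choose $k'=k$ if $\kappa>0$ and $k'=1$ otherwise.

**(2) The term $(n\log n)^{-2\alpha/q}$.** We may assume $2\alpha<q$, since otherwise this term is below $L/n$. Its exponent is the one familiar from the effect of a rough mean on variance estimation (Wang et al. [19]). We match moments of Poisson mixtures, as in Wu and Yang [20]. Aronow and Lopatto [1] use moment matching over rough designs for a related variance problem. Below, $\|\cdot\|$ denotes the total variation norm of a signed measure, $\delta_a$ is a point mass, and $\ell=\lceil2\log n\rceil$.

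(a) *A signed mixing measure.* There is a signed measure $\sigma$ on $[0,\ell]$ with total mass one and

$$
\|\sigma\|\le330\ell,\qquad\int a\,d|\sigma|\le e^2,\qquad\Big\|\int\mathrm{Poi}(a)\,\sigma(da)-\delta_1\Big\|\le72e^{-\ell}. \tag{A.2}
$$

To construct it, put $B=\ell/(3e^2)$. By the extremal property of Chebyshev polynomials, every polynomial $g$ of degree less than $\ell$ satisfies

$$
|g(0)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell-1}\max_{[B/\ell^2,B]}|g|\le e^2\max_{[B/\ell^2,B]}|g| .
$$

The Hahn–Banach and Riesz theorems give a signed measure $\tau$ on $[B/\ell^2,B]$ with $\|\tau\|\le e^2$ and $\int g\,d\tau=g(0)$ for all such $g$. Set

$$
\sigma=\delta_0+\int a^{-1}(\delta_a-\delta_0)\,\tau(da).
$$

The first two bounds in (A.2) are immediate. The moments of $\sigma$ of orders zero and one equal one, and those of orders $2,\dots,\ell$ vanish. So for complex $z$ with $|z|=2$,

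$$
\Big|\int e^{a(z-1)}\sigma(da)-z\Big|\le\sum_{i>\ell}\frac{3^ie^2B^{i-1}}{i!}\le3e^2\sum_{i\ge\ell}e^{-i}\le36e^{-\ell}.
$$

Cauchy's estimate bounds the $i$th coefficient of this difference of generating functions by $36e^{-\ell}2^{-i}$. This proves the third bound.

(b) *Nearest neighbor distances.* Let $u_1,\dots,u_v$ be independent and uniform on $[0,1]^q$. Let $g_i\le1$ be the distance from $u_i$ to its nearest neighbor, with $g_1=1$ if $v=1$. For a constant $c_1\ge1$,

$$
E\prod_{i\le v}g_i^{-\alpha}\le c_1^v\,v! . \tag{A.3}
$$

For $v\ge2$, the nearest neighbor graph is almost surely a forest, and each edge is used by at most two points. The product is thus at most the sum, over all spanning trees, of the product of the edge lengths raised to the power $-2\alpha$. Integrating over leaves one at a time bounds the mean for each tree by $I_0^{v-1}$, where

$$
I_0=\sup_w\int_{[0,1]^q}\|u-w\|_\infty^{-2\alpha}\,du<\infty .
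$$

There are $v^{v-2}\le e^vv!$ trees, which proves (A.3).

(c) *States of a cell.* Put $\mu=1/(1320c_1\ell)$. Let $N$ be the least integer with $N^q\mu\ge4n$, so that $N^q\asymp n\log n$. Put $\theta=c_2N^{-\alpha}$. A cell index $w\in\{0,\dots,N-1\}^q$, a position $u\in[0,1]^q$ and a sign $\xi$ determine the predictors through

$$
z=\frac{2w+u+(\frac12,\dots,\frac12)}{2N},\qquad X=\Big(z_1,\dots,z_q,\ \frac{z_q+\xi+1}3,\ 0,\dots,0\Big).
$$

Let $\psi_1$ be smooth, equal to one on $[0,1]^q$, and compactly supported in $(-\frac12,\frac32)^q$. Let $\psi_2$ be smooth and compactly supported in $(-\frac12,\frac12)^q$, with $\psi_2(0)=1$. A *state* of a cell consists of a finite measure for $(u,\xi)$ and a function $F$. There are two kinds.

- The *diffuse* state has $\mu$ times the uniform law, and $F=\theta\xi\psi_1(u)$.
- An *atomic* state has measure $\sum_{i\le v}a_i\delta_{(u_i,\xi_i)}$, and $F=\theta\sum_i\omega_ig_i^\alpha\psi_2\{(u-u_i)/g_i\}$ with signs $\omega_i$.

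All these bumps have disjoint supports, within a cell and across cells. Hence, for small $c_2$, any assignment of states to cells makes $F$ a function of $(x_1,\dots,x_{q-1},x_{q+1})$ with norm at most one. If all states are atomic, we instead regard $F$ as a function of $(x_1,\dots,x_q)$, again with norm at most one.

A state generates a Poisson process with its measure as intensity, and with labels drawn independently according to (A.1).

(d) *The priors.* Define a signed measure $\Gamma$ of total mass one on the parameters of atomic states. Take $v\sim\mathrm{Poi}(\mu)$ and independent uniform pairs $(u_i,\xi_i)$. Give $(a_1,\dots,a_v)$ the signed law $\sigma^{\otimes v}$. Give the signs the weight $\prod_i(1+\omega_i\xi_ig_i^{-\alpha})/2$, which has total variation $\prod_ig_i^{-\alpha}$.

By (A.2) and (A.3), states with $v$ atoms have $|\Gamma|$-measure at most $4^{-v}$. The same bounds give

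$$
\|\Gamma\|\le\tfrac43,\qquad\int\sum_ia_i\,d|\Gamma|\lesssim\mu,\qquad\int\Big(\sum_ia_i\Big)^2d|\Gamma|\lesssim\ell^2. \tag{A.4}
$$

Consider the $\Gamma$-mixture of the labeled Poisson processes. Replace the signed law $\int\mathrm{Poi}(a)\sigma(da)$ of the count at each atom by $\delta_1$. By (A.2), this changes the mixture by at most $72e^{-\ell}\sum_vv4^{-v}$ in total variation.

After the replacement, each atom has exactly one observation. Its label law is affine in $F(u_i)=\theta\omega_ig_i^\alpha$, whose signed average over $\omega_i$ is $\theta\xi_i$. The result is therefore exactly the process generated by the diffuse state.

Write $\Gamma=\Gamma_+-\Gamma_-$, and define the probability measures

$$
\Pi_0=\frac{\Gamma_+}{\|\Gamma_+\|},\qquad\Pi_1=\frac{\delta_{\rm diffuse}+\Gamma_-}{\|\Gamma_+\|}.
$$

Draw the states of all cells independently from $\Pi_0$ under the first prior, and from $\Pi_1$ under the second. The two laws of the whole labeled process differ by $O(N^qe^{-\ell})=o(1)$.

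(e) *Return to a sample of size $n$.* Under $\Pi_1$ a cell is diffuse with probability at least $3/4$. By (A.4) and Chebyshev's inequality, with probability tending to one at least half the cells are diffuse and the total intensity is $\lesssim N^q\mu$. On this event the total intensity is at least $2n$, and the diffuse cells carry at least a fixed fraction of it.

The process thus has at least $n$ points with probability tending to one. By (d), this is true under the first prior as well. Given the states and a count of at least $n$, a random ordered selection of $n$ points is an i.i.d. sample from the normalized intensity. If the intensity is zero, assign the uniform design with $F=0$. The two mixture laws of the sample therefore differ by $o(1)$.

Finally, mix each design with the uniform law on $[0,1]^d$, giving the latter weight $n^{-2}$ and keeping (A.1). This changes the law of the sample by $O(1/n)$, and it makes the design dominate a multiple of Lebesgue measure.

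Under the first prior, $F$ does not involve $x_{q+1}$, so $X_{q+1}$ is irrelevant. Under the second, before mixing, the conditional variance of $F$ given $X_{-(q+1)}$ is $\theta^2$ in every diffuse cell. An expected conditional variance is a minimum of mean squared errors, so mixing retains at least the fraction $1-n^{-2}$ of it. With probability tending to one,

$$
\lambda_{q+1}\gtrsim\theta^2\asymp(n\log n)^{-2\alpha/q}. \qquad\square
$$
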